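# Crossing a critical point of unknown location with a randomized temperature ladder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coupled tempered chains whose ladder of inverse temperatures is random, is updated during the run, and has a prior law that does not depend on the target. The specific heat of the $d$-dimensional target is assumed to obey finite-size scaling of known form, with exponent $\alpha\in[0,1)$. The critical temperature and the analytic amplitudes are unknown. We prove that, up to powers of $\log d$, the least number of chains giving polynomial round trip times over this class is $d^{\alpha/(2-\alpha)}$. A fixed ladder needs order $\sqrt{d/\log d}$ chains if the specific heat is bounded below, even when it is tuned to the target. Our upper bound assumes that the within-temperature moves have an inverse-polynomial spectral gap, and it does not count the arithmetic of updating the ladder.

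## 1 Algorithm

We wish to simulate from a $d$-dimensional density $f_d$ whose tempered versions $\pi_\beta\propto f_d^{\,\beta}$, $\beta\in I=[a,1]$, pass through a critical point. The $MC^3$ algorithm of Geyer (1991) [2] runs one chain at each rung of a fixed ladder. It needs no normalizing constants, but it needs many chains. For iid targets, Atchadé et al (2011) [3] showed that the spacings should be of order $d^{-1/2}$, and the non-reversible version of Syed et al (2022) [4] also uses order $\sqrt d$ chains. The note [1], which introduced $RMC^3$ and $RTMC^3$, proposed random spacings as a source of flexibility. We ask how much a random ladder can achieve. It turns out that it can locate the critical point by itself, and we determine how many chains this takes.

Put $H=\log f_d$ and $\Psi(\beta)=\log\int e^{\beta H}dx$, assumed finite near $I$. Write
$$m(\beta)=\Psi'(\beta)/d,\qquad \eta^2(\beta)=m'(\beta)=\mathrm{Var}_{\pi_\beta}(H)/d .$$
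We call $\eta^2$ the specific heat. A *random ladder* with $N$ chains is a probability law $\nu$ for a parameter $\omega$, together with inverse temperatures $\beta_1(\omega),\dots,\beta_N(\omega)\in I$. The joint target is
$$\mu(d\omega,dx)\ \propto\ \nu(d\omega)\prod_{j=1}^N f_d(x_j)^{\beta_j(\omega)}\,dx_j. \tag{1}$$
Given $\omega$, the $x_j$ are independent with laws $\pi_{\beta_j}$. The marginal law of $\omega$ is proportional to $\exp\{\sum_j\Psi(\beta_j)\}\,\nu(d\omega)$, so the target exerts a force on the ladder. Each iteration has two phases.

- Within-temperature step
- Ladder step

The **first step** holds $\omega$ fixed and updates each $x_j$ independently by a $\pi_{\beta_j}$-invariant kernel $P_{\beta_j}$, such as RWMH or Additive TMCMC.

The **second step** holds $x$ fixed and updates $\omega$ by a kernel preserving (1). One choice is the *Gibbs step*, in the spirit of Chodera and Shirts (2011) [5]. It draws $\omega$ from the law proportional to $\exp\{\sum_j\beta_j(\omega)H(x_j)\}\,\nu(d\omega)$ and involves no normalizing constants. A *fixed ladder* is the case where $\nu$ is uniform on the orderings of one list of temperatures. The usual swaps are then ladder steps.

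Call chain $j$ *hot* if $\beta_j\le a+1/d$ and *cold* if $\beta_j\ge1-1/d$. The *round trip rate* of the stationary algorithm is
$$\mathcal R=\sum_j \Pr(\text{chain $j$ is hot at time 0 and becomes cold before it is next hot}).$$

We now describe the targets. Fix the following *data*:

- a number $a\in(0,1)$ and a closed interval $J\subset(a,1)$ of positive length;
- an exponent $\alpha\in[0,1)$, a finite set $E\subset(-\alpha,\infty)$ and a constant $C_0\ge1$;
- a function $g$, equal to $t^{-\alpha}$ if $\alpha>0$, and to either $\log(1/t)$ or $0$ if $\alpha=0$.

The three forms of $g$ describe a power divergence, a logarithmic divergence and a jump of the specific heat. Set
$$\delta=d^{-1/(2-\alpha)},\qquad \Lambda=\delta^{-\alpha}=d^{\alpha/(2-\alpha)},\qquad\text{so that}\quad d\Lambda\delta^2=1 .$$
A target is *admissible* if $|m|\le C_0$ on $I$ and there is $c\in J$ such that, whenever $c\pm t\in I$,
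$$|\eta^2(c\pm t)-s_\pm(t)|\le \frac{C_0\log d}{d\,t^2}\quad(t\ge\delta),\qquad \eta^2(c\pm t)\le C_0\Lambda\log d\quad(0\le t\le\delta), \tag{2}$$
where
$$s_\pm(t)=A_\pm(t)+B_\pm(t)g(t)+\sum_{e\in E}B_{e,\pm}(t)\,t^e .$$
The amplitudes $A_\pm,B_\pm,B_{e,\pm}$ are real on the real axis. They are analytic and bounded by $C_0$ within distance $1/C_0$ of $[0,1-a]$. The singularity must be present: we require $|B_+(0)|\ge1/C_0$ if $g\ne0$, and $|A_+(0)-A_-(0)|\ge1/C_0$ if $g=0$.

Condition (2) is a version of the finite-size scaling of Fisher and Barber (1972) [6]. The critical window has width $\delta$, and the peak specific heat is $\Lambda$ up to logarithms. The ladder may depend on $d$ and the data, but not on $c$ or the amplitudes.

Our ladder has three parts.

- *Gauges* are groups of chains whose temperatures are tied to springs. Their displacements measure $m$, as in the umbrella integration of Kästner and Thiel (2005) [7], and give an estimate of $c$.
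- A *wheel* of chains circulates through $I$ and slows down near that estimate. Moving equally spaced replicas together, so that their free energies nearly cancel, is the conveyor belt idea of Hahn and Hünenberger (2019) [8].
- *Counterweights* cancel the force with which the wheel would otherwise bias the gauges.

Lower bounds are known for non-adaptive cooling schedules, by Štefankovič et al (2009) [9], and for non-adaptive estimation of normalizing constants, by Guo et al (2026) [10]. There the temperatures are chosen before sampling, whereas the ladder in (1) responds to the chains.

**Theorem 1** *There are constants $p,k_0>0$, depending only on the data, such that the following hold for all large $d$.*

*(i) There is one random ladder with $N\le\Lambda(\log d)^p$ chains that has the following property for every admissible target. If the kernels $P_\beta$ are reversible with absolute spectral gap at least $\gamma$, and the ladder step is the Gibbs step, then both $\mathcal R$ and the absolute spectral gap of the chain $(x_1,\dots,x_N)$ are at least*
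$$\frac{\gamma}{d\,(\log d)^{p}} .$$

*(ii) Let $\alpha>0$, and let $C_0$ exceed a constant depending on $\alpha$. For every random ladder with $N$ chains there is an admissible target, a product of two-component mixtures, such that for any choice of the two steps*
$$\mathcal R\le 4N\exp\{-k_0(\Lambda/N)^{(2-\alpha)/\alpha}\}.$$

*(iii) For every admissible target, every fixed ladder with $N$ chains and any choice of the two steps,*
$$\mathcal R\le 2N\exp\Big\{-\frac{(1-a)^2\,d\,\min_I\eta^2}{8(N+1)^2}\Big\}.$$

## 2 Proof of the main theorem

Let $L=\log d$, and let $\ell$ be the distance from $J$ to $\{a,1\}$. Constants $C$ depend only on the data, and $d$ is large. We write $X\lesssim Y$ if $X\le L^qY$, where $q$ depends only on the data and on exponents already chosen. The gauge size $M$ is chosen last, and no such $q$ depends on it.

**The mean energy.** Define $u_\pm$ on $[0,1-a]$ by $u_\pm'=\pm s_\pm$, $u_+(1-c)=m(1)$ and $u_-(c-a)=m(a)$. From (2) and its integral,
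$$\eta^2(c\pm t)\lesssim(t+\delta)^{-\alpha},\qquad |m(c\pm t)-u_\pm(t)|\lesssim\frac1{d(t+\delta)} . \tag{3}$$
In particular $|u_\pm(0)-m(c)|\lesssim\Lambda\delta$. For $t\ge\delta$ we also have
$$|s_\pm(t)|\lesssim t^{-\alpha},\qquad |s_\pm'(t)|\le Ct^{-1-\alpha},\qquad |u_+(t)-u_-(t)|\lesssim t^{1-\alpha}. \tag{4}$$

We need two approximations of $m$. The first is analytic. For $|t|\le1-a-\ell$ let
$$\tau(t)=\sqrt{t^2+\delta^2},\qquad \chi=\tfrac12(1+t/\tau),\qquad m^\sharp(t)=\chi\,u_+(\tau)+(1-\chi)\,u_-(\tau).$$
For a fixed $\varepsilon_0>0$, the function $m^\sharp$ is analytic and bounded by $C$ on the union $\Omega$ of the discs $|\zeta-t|<\varepsilon_0\tau(t)$. Indeed $|\tau(\zeta)/\tau(t)-1|\le C\varepsilon_0$ on such a disc. Moreover
$$|m(c+t)-m^\sharp(t)|\lesssim\frac1{d\tau},\qquad |\eta^2(c+t)-(m^\sharp)'(t)|\lesssim\frac1{d\tau^2},\qquad |(m^\sharp)'|\lesssim\Lambda . \tag{5}$$

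To check (5), note that $\chi'=\delta^2/(2\tau^3)$. The last bound, and the case $|t|\le\delta$, then follow from (3) and (4). For $t\ge\delta$ use $\tau-t\le\delta^2/t$ and $1-\tau'=2(1-\chi)\le\delta^2/t^2$. By (4), the function $m^\sharp-u_+$ is $\lesssim\delta^2t^{-1-\alpha}\le1/(dt)$ in absolute value, and its derivative is $\lesssim\delta^2t^{-2-\alpha}\le 1/(dt^2)$. The case $t\le-\delta$ is symmetric.

The second approximation is finite-dimensional. Let $K=\lceil L^2\rceil$. By analyticity, each amplitude is within $d^{-10}$ of a polynomial of degree $K$ on $[0,1-a]$. A bar will denote the result of this replacement, and we put $\bar u_\pm(t)=u_\pm(0)\pm\int_0^t\bar s_\pm$. The functions $\bar u_\pm-u_\pm(0)$, $t\bar u_\pm$ and $t\bar s_\pm$ all belong to
$$\mathcal W=\mathrm{span}\{t^j,\ t^jg(t),\ t^{j+e}:\ 1\le j\le K+2,\ e\in E\}.$$
The *leading coefficient* of $w\in\mathcal W$ is its coefficient of $tg(t)$, or of $t$ if $g=0$. The next lemma is a Markov inequality of the type proved by Newman (1976) [11].

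**Lemma 1** *There is a constant $q$ such that the following holds with $h_0=L^{-q}$. Let $T\in[\ell,1]$, $w\in\mathcal W$ and $\|w\|=\sup_{[0,T]}|w|$. Then $|w(t)-w(t')|\le\|w\|/10$ whenever $t,t'\in[0,T]$ and $|t-t'|\le h_0$. Also, the leading coefficient of $w$ is at most $L^q\|w\|$ in absolute value.*

*Proof.* By rescaling, take $T=1$. List the exponents $\lambda_j$ occurring in $\mathcal W$, counting twice those that occur with a logarithm. There are at most $CK$ of them, they lie in $[\lambda_*,K+C]$ with $\lambda_*=1-\alpha$, and $\sum1/\lambda_j\le C\log K$.

The transform $\hat w(\zeta)=\int_0^1w(t)t^{\zeta-1}dt$ is rational, vanishes at infinity, and has its poles among the $-\lambda_j$. It is bounded by $\|w\|$ on the line $\Re\zeta=1$, where $\prod_j(\zeta+\lambda_j)/(\zeta-\lambda_j-2)$ has modulus one. Apply the maximum principle to the product of these two functions. Since $|\zeta-\lambda-2|^2=|\zeta+\lambda|^2+4(\lambda+1)(1-\Re\zeta)$, we get
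$$|\hat w(\zeta)|\le\|w\|\exp\Big\{2(1-\Re\zeta)\sum_j\frac{\lambda_j+1}{|\zeta+\lambda_j|^2}\Big\},\qquad \Re\zeta\le1. \tag{6}$$

Now $w(t)=\frac1{2\pi i}\oint\hat w(\zeta)t^{-\zeta}d\zeta$ for any contour surrounding the poles. On the two rays $\zeta=-\lambda_*/2-re^{\pm i\pi/4}$, $r\ge0$, we have $|\zeta+\lambda_j|\ge\lambda_j/3$, so $|\hat w|\le\|w\|K^{C(1-\Re\zeta)}$. Integrating along these rays gives
$$|w(t)|\le CK^C(K^Ct)^{\lambda_*/2}\|w\|\qquad\text{if }K^Ct\le1/2 .$$
On the boundary of $\{|\zeta|\le K^3,\ \Re\zeta\le1\}$, (6) gives $|\hat w|\le C\|w\|$. Hence $|w'(t)|\le CK^6t^{-2}\|w\|$. These two estimates prove the first claim.

The pole $-\lambda_*$ is at a fixed distance from the others. On a small fixed circle around it, (6) gives $|\hat w|\le K^C\|w\|$. Cauchy's formula for the Laurent coefficients proves the second claim. ∎

**The gauges.** Divide $I$ into $n$ cells of length $h$, where $n\lesssim1$ will be fixed in Lemma 2. Let $M\ge\Lambda$ be an integer. In the cell with left end $o_i$, place $M$ chains at
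$$o_i+\frac h4+y_i+\frac{kh}{2M},\qquad k=1,\dots,M,\qquad |y_i|\le \frac h4 .$$
Let $\langle m\rangle_i(y_i)$ be the average of $m$ over these temperatures. Comparing a sum with an integral in (3) gives
$$0\le\langle m\rangle_i'\lesssim \frac1h+\frac\Lambda M .$$
So we can choose $\kappa\lesssim1$ with $\kappa\ge8C_0/h$ and $\langle m\rangle_i'\le\kappa/2$, for all admissible targets and all $M\ge\Lambda$.

Give $y=(y_1,\dots,y_n)$ the prior weight $\exp(-dM\kappa|y|^2/2)$. The gauges then contribute a factor $e^{-V(y)}$ to the marginal law of the ladder, where
$$\partial_iV=dM\big(\kappa y_i-\langle m\rangle_i(y_i)\big),\qquad \nabla^2V\ge\sigma\,\mathrm{Id},\qquad \sigma=dM\kappa/2 .$$
The minimizer $y^*$ solves $\kappa y_i^*=\langle m\rangle_i(y_i^*)$ and has $|y_i^*|\le h/8$. We show that it determines $c$ to the precision of the critical window, which is far finer than the cells.

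**Lemma 2** *One can choose $n\lesssim1$ and $1\le\Gamma\lesssim1$ so that any two admissible targets satisfy*
$$|c_1-c_2|\le\Gamma(D+\delta),$$
*where $D$ is the Euclidean distance between their minimizers $y^*$.*

*Proof.* At the gauge positions minimizing $V$ for the first target, the average of $m_1-m_2$ over each gauge is at most $2\kappa D$ in absolute value. So each cell contains a point $\xi_i$ with
$$|m_1(\xi_i)-m_2(\xi_i)|\le2\kappa D. \tag{7}$$
Put $\varepsilon=c_2-c_1$, and require $h\le h_0/4$.

Suppose first that $|\varepsilon|\le h_0/4$. Define
$$w_\pm(t)=t\big(\bar u_{1,\pm}(t)-\bar u_{2,\pm}(t)+\varepsilon\,\bar s_{2,\pm}(t)\big)\in\mathcal W .$$
By (3) and Taylor's formula for $u_{2,\pm}(t\mp\varepsilon)$,
$$\big|w_\pm(t)/t-(m_1-m_2)(c_1\pm t)\big|\le C\varepsilon^2h_0^{-2}+\delta,\qquad h_0/2\le t\le\ell .$$
Apply Lemma 1 with $T=\ell$. Since $w_\pm(0)=0$, there is an interval of length $h_0/2$ in $[h_0/2,\ell]$ on which $|w_\pm|\ge0.9\|w_\pm\|$. Its image under $t\mapsto c_1\pm t$ contains some $\xi_i$. Thus (7) gives
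$$\|w_\pm\|\le C(\kappa D+\varepsilon^2h_0^{-2}+\delta).$$

If $g\ne0$, the leading coefficient of $w_+$ is $\varepsilon\bar B_{2,+}(0)$. If $g=0$, the leading coefficients of $w_+$ and $w_-$ differ by $\varepsilon(\bar A_{2,+}(0)-\bar A_{2,-}(0))$, up to an error $\lesssim\delta$. In both cases Lemma 1 yields
$$|\varepsilon|\le L^{q'}(\kappa D+\varepsilon^2+\delta),$$
with $q'$ independent of $h$ and $\kappa$. Put $h_1=\min(h_0/4,L^{-q'}/2)$. If $|\varepsilon|\le h_1$, the quadratic term can be absorbed, and the claim follows.

Now suppose that $|\varepsilon|>h_1$, and put $r=h_1^3$. Let $\Delta$ be the second difference at the points $c_1,\ c_1+r/2,\ c_1+r$ if $g\ne0$, and at $c_1-r,\ c_1,\ c_1+r$ if $g=0$. For the three forms of $g$, $\Delta m_1$ equals $1+o(1)$ times
$$B_{1,+}(0)\frac{1-2^\alpha}{1-\alpha}\,r^{1-\alpha},\qquad -B_{1,+}(0)\,r\log2,\qquad \big(A_{1,+}(0)-A_{1,-}(0)\big)r,$$
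respectively. Hence $|\Delta m_1|\ge r/C$. By (3) and (4), $|\Delta m_2|\le Cr^2h_1^{-2}+o(r)=o(r)$.

By (3), each of $m_1,m_2$ varies by $\lesssim h^{1-\alpha}$ on a cell. Choose $n$ to be the integer part of a power of $L$ so large that this variation is $o(r)$. Then (7) forces $\kappa D\ge r/C$, and so $|\varepsilon|\le1\lesssim D$. ∎

We extend $y^*\mapsto c$ to all $y$ by McShane's formula. Let $\hat c(y)$ be the point of $J$ nearest to $\inf\{c+\Gamma|y-y^*|\}$, where the infimum runs over all admissible targets and their critical points. The function $\hat c$ is $\Gamma$-Lipschitz and does not depend on the target. By Lemma 2, for every admissible target,
$$|\hat c(y)-c|\le\Gamma(|y-y^*|+\delta). \tag{8}$$

**The wheel.** For a centre $c'\in J$ let
$$b(c',\theta)=c'+\delta\sinh(q_0+q_1\cos\theta),$$
where $q_0,q_1$ are determined by $b(c',0)=1$ and $b(c',\pi)=a$. Then $q_1\le CL$, and the first two derivatives of $q_0,q_1$ in $c'$ are bounded. Consequently
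$$|\partial_{c'}b|+|\partial_{c'}^2b|\le C,\qquad |\partial_\theta b|+|\partial_\theta^2b|\lesssim\tau(b-c'). \tag{9}$$
Place $n_1$ chains at $b_j=b(c',\theta+2\pi j/n_1)$, and define
$$W(c',\theta)=\sum_{j=1}^{n_1}\Psi(b_j),\qquad \mathcal L_{c'}(v)=\frac{n_1}{2\pi}\int_0^{2\pi}v(b)\,\partial_{c'}b\;d\theta .$$

**Lemma 3** *One can choose $n_1\lesssim1$ so that:*

*(a) the oscillation of $W(c',\cdot)$ is at most $1$ whenever $|c'-c|\le2\Gamma\delta$;*

*(b) $|d^{-1}\partial_{c'}W-\mathcal L_{c'}(m)|\lesssim\Lambda(|c'-c|+\delta)$ for all $c'\in J$ and all $\theta$.*

*Proof.* For a $2\pi$-periodic $F$, the sum $\sum_jF(\theta+2\pi j/n_1)$ differs from its mean by at most $n_1\sum_{k\ne0}|\hat F_{kn_1}|$, where the $\hat F_k$ are the Fourier coefficients. This is at most $4\|F''\|_\infty/n_1$. If $F$ is analytic and bounded by $B$ on $|\Im\theta|\le\vartheta$, it is also at most $2n_1B/(e^{\vartheta n_1}-1)$. These are the classical trapezoidal estimates; see Trefethen and Weideman (2014) [12].

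Take $\vartheta=1/(\Gamma L^2)$. On this strip $\partial_{c'}b$ remains bounded, and
$$|b(c',\theta)-b(c',\Re\theta)|\le CL\vartheta\;\tau\big(b(c',\Re\theta)-c'\big).$$
Thus $b-c'$ stays in $\Omega$. If $|c'-c|\le2\Gamma\delta$, then $\tau(\beta-c')\le3\Gamma\tau(\beta-c)$ for real $\beta$, so $b-c$ also stays in $\Omega$.

For (a), use (5) to write $\Psi(c+t)=d\int_0^tm^\sharp+R(t)$, with $|R'|\lesssim1/\tau$ and $|R''|\lesssim1/\tau^2$. Substitute $t=b-c$. The first term is analytic and bounded by $Cd$ on the strip. By (9), the second has second $\theta$-derivative $\lesssim1$. Both trapezoidal errors are $o(1)$ when $n_1$ is a large enough power of $L$.

For (b), (5) gives $|m(\beta)-m^\sharp(\beta-c')|\lesssim\Lambda(|c'-c|+\delta)$ on $I$. So we may replace $m$ by $m^\sharp(\cdot-c')$ in both terms. What remains is the trapezoidal error of the analytic function $m^\sharp(b-c')\,\partial_{c'}b$, which is at most $d^{-2}$. ∎

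**The counterweights.** Let $\mathcal V_{c'}$ be the space of functions $v$ on $I$ such that both functions $t\mapsto v(c'\pm t)-v(c')$ lie in $\mathcal W$. Taking $v(c'\pm t)=m(c)+\bar u_\pm(t)-u_\pm(0)$, and using (3) and (4), gives
$$\inf_{v\in\mathcal V_{c'}}\|m-v\|_\infty\lesssim\Lambda(|c'-c|+\delta). \tag{10}$$
Let $z_i$ be any point of the $i$th cell. By Lemma 1, $\|v\|_\infty\le2\max_i|v(z_i)|$ for $v\in\mathcal V_{c'}$. The Hahn–Banach theorem therefore gives numbers $a_i$ such that
$$\sum_ia_iv(z_i)=\mathcal L_{c'}(v)\quad(v\in\mathcal V_{c'}),\qquad \sum_i|a_i|\le C_1n_1. \tag{11}$$

Put $n_2=\lceil2C_1n_1/h\rceil$. We define continuous, piecewise linear functions $z_i(c')$ on a grid of mesh at most $\delta$ in $J$. At the left end of $J$ they are the midpoints of the cells. At each grid point, choose the $a_i$ by (11) for the current $c'$ and $z_i$, and continue with slope $-a_i/n_2$. Each $z_i$ moves by at most $h/2$ in total, so it stays in its cell. This construction does not involve the target.

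Place $n_2$ chains at each $z_i(c')$, and let
$$G(c',\theta)=W(c',\theta)+n_2\sum_i\Psi(z_i(c')).$$
The last term has derivative $-d\sum_ia_im(z_i)$. At a grid point, (10) and (11) give
$$\Big|\mathcal L_{c'}(m)-\sum_ia_im(z_i)\Big|\lesssim\Lambda(|c'-c|+\delta).$$
Before the next grid point both terms change by $\lesssim\Lambda\delta$, by (9) and $\eta^2\lesssim\Lambda$. Together with Lemma 3(b) and $d\Lambda=\delta^{-2}$, this gives
$$|\partial_{c'}G|\lesssim(|c'-c|+\delta)/\delta^2. \tag{12}$$

**The law of the ladder.** Take $\omega=(y,\theta)$, with $\theta$ uniform under the prior, and centre the wheel and the counterweights at $c'=\hat c(y)$. From now on $G$ means $G(\hat c(y),\theta)$. Under $\mu$, the density of $\omega$ is proportional to $e^{-V+G}$.

Write $\rho=|y-y^*|$. By (8) and (12), there is $\Gamma_1$ with $1\le\Gamma_1\lesssim1$, independent of $M$, such that almost everywhere
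$$|\nabla_yG|\le\Gamma_1(\rho+\delta)/\delta^2 . \tag{13}$$
Finally choose
$$M=\lceil16(n+1)\Gamma_1^2\Lambda\rceil,\qquad\text{so that}\qquad \sigma\delta^2\ge8(n+1)\Gamma_1^2 .$$
The number of chains is $N=nM+n_1+nn_2\lesssim\Lambda$, as required.

Let $\mathcal B=\{\rho^2\le8(n+1)/\sigma\}$. On $\mathcal B$ we have $\rho\le\delta/\Gamma_1$ and $|\hat c-c|\le2\Gamma\delta$. By (13) and Lemma 3(a), the oscillation of $G$ on $\mathcal B$ is at most $5$.

**Lemma 4** *We have $\mu(\mathcal B)\ge1/2$, and every Lipschitz function $F(\omega)$ satisfies*
$$\mathrm{Var}_\mu F\le C\,\mathbb E\big[\sigma^{-1}|\nabla_yF|^2+1_{\mathcal B}(\partial_\theta F)^2\big].$$

*Proof.* We use the Lyapunov method of Bakry et al (2008) [13]. By (13) and the choice of $M$,
$$(y-y^*)\cdot\nabla_y(V-G)\ge\sigma\rho^2-\Gamma_1\rho^2/\delta^2-\Gamma_1\rho/\delta\ge\sigma\rho^2/2-1 .$$
The field $(y-y^*)F^2e^{-V+G}$ has nonnegative outward flux through the boundary of the box of $y$. The divergence theorem and the inequality $2\rho|F||\nabla_yF|\le\sigma\rho^2F^2/4+4|\nabla_yF|^2/\sigma$ give
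$$\frac\sigma4\,\mathbb E[\rho^2F^2]\le(n+1)\,\mathbb EF^2+\frac4\sigma\,\mathbb E|\nabla_yF|^2 .$$
Outside $\mathcal B$ we have $\sigma\rho^2/4\ge2(n+1)$. Hence
$$\mathbb EF^2\le2\,\mathbb E[1_{\mathcal B}F^2]+\frac4\sigma\,\mathbb E|\nabla_yF|^2. \tag{14}$$
Taking $F=1$ proves the first claim.

By Brascamp and Lieb (1976) [14], a density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\ge\sigma\,\mathrm{Id}$, has Poincaré constant at most $1/\sigma$. The uniform law on the circle has constant $1$. On $\mathcal B$, the law of $\omega$ is within a bounded factor of the product of two such laws. So for some constant $F_0$,
$$\mathbb E[1_{\mathcal B}(F-F_0)^2]\le C\,\mathbb E\big[1_{\mathcal B}\big(\sigma^{-1}|\nabla_yF|^2+(\partial_\theta F)^2\big)\big].$$
Now apply (14) to $F-F_0$. ∎

**Proof of (i).** Let $\varphi(x)$ be bounded and let $F(\omega)=\mathbb E[\varphi\mid\omega]$. Any directional derivative of $F$ satisfies $\partial F=\mathrm{Cov}(\varphi,\sum_j\partial\beta_j\,H(x_j)\mid\omega)$. Therefore
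$$(\partial F)^2\le\mathrm{Var}(\varphi\mid\omega)\;d\sum_j\eta^2(\beta_j)(\partial\beta_j)^2 .$$
For a unit direction in $y$, the gauges contribute at most $\sigma$ to $d\sum_j\eta^2(\beta_j)(\partial\beta_j)^2$. The other chains contribute $\lesssim d\Lambda\le\sigma$. In the direction $\theta$ only the wheel moves, and on $\mathcal B$ it contributes $\lesssim d$, by (3) and (9). Thus
$$\sigma^{-1}|\nabla_yF|^2+1_{\mathcal B}(\partial_\theta F)^2\lesssim d\,\mathrm{Var}(\varphi\mid\omega). \tag{15}$$
Lemma 4 now gives
$$\mathrm{Var}\,\varphi=\mathrm{Var}\,F+\mathbb E\,\mathrm{Var}(\varphi\mid\omega)\lesssim d\;\mathbb E\,\mathrm{Var}(\varphi\mid\omega).$$

The chain $x$ moves by drawing $\omega$ given $x$ and then applying $P=\bigotimes_jP_{\beta_j}$. For each $\omega$, this product kernel is reversible with absolute gap at least $\gamma$. So the chain $x$ is reversible, its spectrum lies above $-1+\gamma$, and its Dirichlet form is at least $\gamma\,\mathbb E\,\mathrm{Var}(\varphi\mid\omega)$. This proves the bound on the gap.

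For round trips, follow the wheel chain at $b(\hat c(y),\theta)$. Let $\Pi$ and $\Pi'$ be the conditional expectations given $\omega$ and given $x$. One iteration is the operator $P\Pi'$ on $L^2(\mu)$.

Let $U(\omega,x)$ be the probability that this chain is cold before it is hot, counting time $0$. The function $(1-P\Pi')U$ has mean zero and vanishes unless the chain is hot or cold. Hence this chain's contribution to $\mathcal R$ is
$$\mathbb E[1_{\rm hot}\,P\Pi'U]=\mathbb E[1_{\rm cold}\,(1-P\Pi')U]=\|U\|^2-\langle PU,\Pi'U\rangle .$$
The right side is at least
$$\tfrac12\big(\|U\|^2-\|PU\|^2\big)+\tfrac12\big(\|U\|^2-\|\Pi'U\|^2\big)\ \ge\ \tfrac\gamma2\|U-\Pi U\|^2+\tfrac12\|U-\Pi'U\|^2\ \ge\ \tfrac\gamma4\|\Pi U-\Pi'U\|^2 .$$

Put $\varphi=\Pi'U$ and $F=\Pi\varphi$. As a function of $\theta$, $\Pi U$ equals $1$ on an arc around $0$ and equals $0$ on an arc around $\pi$. Both arcs have length at least $1/d$, by (9) and because $\partial_\theta b$ vanishes at their centres. Comparing the averages of $F$ over the two arcs gives, for each $y$,
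$$1\le C\int_0^{2\pi}\big[d\,(\Pi U-F)^2+(\partial_\theta F)^2\big]\,d\theta .$$
On $\mathcal B$, the conditional law of $\theta$ given $y$ is within a bounded factor of uniform. Integrating over $\mathcal B$, and using (15) and $\mu(\mathcal B)\ge1/2$, we obtain
$$1\lesssim d\,\big(\|\Pi U-F\|^2+\mathbb E\,\mathrm{Var}(\varphi\mid\omega)\big)=d\,\|\Pi U-\Pi'U\|^2 .$$
This proves (i).

**Proof of (iii).** Fix a level $\beta_*\in(a+1/d,1-1/d)$ and a number $r>0$. Let
$$\mathcal D(\beta)=\Psi(\beta)-\Psi(\beta_*)-(\beta-\beta_*)\Psi'(\beta_*).$$
Every passage from hot to cold includes a ladder step $\beta_j\to\beta_j'$ with $\beta_j<\beta_*\le\beta_j'$. That step leaves $x_j$ unchanged. So either one of $\beta_j,\beta_j'$ lies in $(\beta_*-r,\beta_*+r)$, or one of the following holds:

- $\beta_j\le\beta_*-r$ and $H(x_j)\ge\Psi'(\beta_*)$;
- $\beta_j'\ge\beta_*+r$ and $H(x_j)\le\Psi'(\beta_*)$.

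The state has law $\mu$ both before and after the step. Chernoff's bound under $\pi_\beta$ bounds each of these two tail probabilities by $e^{-\mathcal D(\beta)}$. By stationarity, for any random ladder,
$$\mathcal R\le2N\,\mu\big(\min_j|\beta_j-\beta_*|<r\big)+2N\sup_{\beta\in I,\ |\beta-\beta_*|\ge r}e^{-\mathcal D(\beta)}. \tag{16}$$

A fixed ladder misses some open subinterval of $I$ of half-length $r=(1-a)/(2N+2)$. If $r>1/d$, take $\beta_*$ to be its centre. The first term of (16) vanishes, and in the second $\mathcal D\ge dr^2\min_I\eta^2/2$. If $r\le1/d$, the bound claimed in (iii) exceeds $N$ and is trivial.

**Proof of (ii).** Let $w_k=(d/k)^{1/(2-\alpha)}$ for $1\le k\le d$. Let the $k$th coordinate have density $e^{w_k}$ on one interval and $e^{-w_k}$ on another. The lengths of these intervals are in the ratio $e^{-cw_k}:e^{cw_k}$, scaled to give total mass one. For the product target, up to a term not depending on $\beta$,
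$$\Psi(\beta)=S(\beta-c),\qquad S(t)=\sum_k\log\cosh(w_kt).$$

We first check that this target is admissible for every $c\in J$. We have $|S'|\le\sum w_k\le Cd$ and $S''\le\sum w_k^2\le Cd\Lambda$. For $t>0$, $S''(t)/d$ is a Riemann sum on $(0,1]$ of the function $t^{-2}u^2\,\mathrm{sech}^2u$ of $x$, where $u=tx^{-1/(2-\alpha)}$. This function has total variation at most $C/t^2$. So $S''(t)/d$ is within $C/(dt^2)$ of its integral, which is
$$(2-\alpha)\,t^{-\alpha}\int_0^\infty u^{\alpha-1}\mathrm{sech}^2u\,du-(2-\alpha)\int_0^1u^{\alpha-1}\mathrm{sech}^2(tu)\,du .$$
The second term is analytic for $|\Im t|<\pi/2$, so (2) holds. Keeping only the terms with $w_kt\ge1$ also gives
$$S'(t)\ge d\,t^{1-\alpha}/C,\qquad \delta\le t\le1. \tag{17}$$

We now show that, for a typical $c$, the critical point repels all the rungs. Fix any random ladder and define, for real $c$,
$$Y_\omega(c)=\sum_jS(\beta_j(\omega)-c),\qquad Z(c)=\log\int e^{Y_\omega(c)}\,\nu(d\omega).$$
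Both functions are convex and $CNd$-Lipschitz. Write $\Delta_rZ(c)=Z(c+r)+Z(c-r)-2Z(c)$. Then
$$\int_{\mathbb R}\Delta_rZ(c)\,dc=r^2\big(Z'(\infty)-Z'(-\infty)\big)\le CNdr^2 .$$
Hence $\Delta_rZ(c)\le C_2Ndr^2$ for at least half of the $c\in J$. Fix such a $c$.

Under $\mu$, the parameter $\omega$ has law $e^{Y_\omega(c)-Z(c)}\nu(d\omega)$. The Cauchy–Schwarz inequality gives
$$\mathbb E\exp\{\tfrac12\Delta_rY_\omega(c)\}\le\exp\{\tfrac12\Delta_rZ(c)\}. \tag{18}$$
Suppose that $4\delta\le r\le1$ and that some $|\beta_j-c|<r/2$. By convexity of $S$ and (17),
$$\Delta_rY_\omega(c)\ge\int\big(r-|t-\beta_j+c|\big)_+S''(t)\,dt\ \ge\ \frac r2\,S'(r/4)=:Q\ \ge\ d\,r^{2-\alpha}/C_3 .$$

Choose $r$ by $r^\alpha=1/(2C_2C_3N)$, where we may take $C_2,C_3\ge1$. Then $\Delta_rZ(c)\le Q/2$. By (18) and Markov's inequality,
$$\mu\big(\min_j|\beta_j-c|<r/2\big)\le e^{-Q/4}.$$
Apply (16) with level $c$ and half-width $r/2$. Here $\mathcal D(\beta)=S(\beta-c)$, and $S(r/2)\ge(r/4)S'(r/4)=Q/2$. Therefore $\mathcal R\le4Ne^{-Q/4}$.

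Since $dN^{-(2-\alpha)/\alpha}=(\Lambda/N)^{(2-\alpha)/\alpha}$, this is the bound in (ii). If our choice of $r$ is below $4\delta$, then $\Lambda/N$ is bounded and (ii) is trivial for small $k_0$. This completes the proof of Theorem 1. ∎

We close by comparing the two kinds of ladder, taking $\gamma=1$ as in [3] and the specific heat bounded below. A fixed ladder tuned to the target can have increments of both $\beta$ and $m$ at most $d^{-1/2}$, with $O(\sqrt d)$ rungs. Each neighbouring pair is then within Kullback–Leibler divergence $1$ of its swapped version. The acceptance rates are therefore bounded below, and round trips take polynomial time by Theorem 1 of [4]. With part (iii), the exponent of $d$ in the number of chains is $1/2$ for tuned fixed ladders.

For random ladders that do not know the target, the exponent is $\alpha/(2-\alpha)$. Randomization thus gives a smaller exponent than tuning exactly when $\alpha<2/3$. For a jump or a logarithmic divergence of the specific heat, a power of $\log d$ chains is enough.

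The result has several limits. The ladder uses $\alpha$, $g$ and $E$, and we have verified hypothesis (2) only for the product targets above. The powers of $\log d$ are large, and we do not bound the cost of evaluating $\hat c$ or of the Gibbs step, although neither requires new evaluations of $f_d$. Part (i) is therefore a statement about chains and iterations, and we make no claim of practical efficiency. Finally, the lower bounds concern algorithms with a stationary law of the form (1). They do not cover adaptation of $\nu$, the tempered transitions of Neal (1996) [15], or changes of the tempered family as in Rudzis (2026) [16].

## References

[1] The source note on Randomized Metropolis Coupled MCMC ($RMC^3$) and its Additive TMCMC version ($RTMC^3$), *manuscript*

[2] Geyer, C.J. (1991), "Markov chain Monte Carlo maximum likelihood", *Proc. 23rd Symposium on the Interface*, 156-163

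[3] Atchadé, Y.F., Roberts, G.O. and Rosenthal, J.S. (2011), "Towards optimal scaling of Metropolis-coupled Markov chain Monte Carlo", *Stat Comput*, 21, 555-568

[4] Syed, S., Bouchard-Côté, A., Deligiannidis, G. and Doucet, A. (2022), "Non-reversible parallel tempering: a scalable highly parallel MCMC scheme", *J R Stat Soc B*, 84, 321-350

[5] Chodera, J.D. and Shirts, M.R. (2011), "Replica exchange and expanded ensemble simulations as Gibbs sampling: simple improvements for enhanced mixing", *J Chem Phys*, 135, 194110

[6] Fisher, M.E. and Barber, M.N. (1972), "Scaling theory for finite-size effects in the critical region", *Phys Rev Lett*, 28, 1516-1519

[7] Kästner, J. and Thiel, W. (2005), "Bridging the gap between thermodynamic integration and umbrella sampling provides a novel analysis method: umbrella integration", *J Chem Phys*, 123, 144104

[8] Hahn, D.F. and Hünenberger, P.H. (2019), "Alchemical free-energy calculations by multiple-replica λ-dynamics: the conveyor belt thermodynamic integration scheme", *J Chem Theory Comput*, 15, 2392-2419

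[9] Štefankovič, D., Vempala, S. and Vigoda, E. (2009), "Adaptive simulated annealing: a near-optimal connection between sampling and counting", *J ACM*, 56, article 18

[10] Guo, H., Liu, H., Yang, X., Yin, Y. and Zhang, Y. (2026), "Optimal simulated annealing for partition function estimation", *preprint*, arXiv:2609.20337

[11] Newman, D.J. (1976), "Derivative bounds for Müntz polynomials", *J Approx Theory*, 18, 360-362

[12] Trefethen, L.N. and Weideman, J.A.C. (2014), "The exponentially convergent trapezoidal rule", *SIAM Rev*, 56, 385-458

[13] Bakry, D., Barthe, F., Cattiaux, P. and Guillin, A. (2008), "A simple proof of the Poincaré inequality for a large class of probability measures", *Electron Commun Probab*, 13, 60-66

[14] Brascamp, H.J. and Lieb, E.H. (1976), "On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation", *J Funct Anal*, 22, 366-389

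[15] Neal, R.M. (1996), "Sampling from multimodal distributions using tempered transitions", *Stat Comput*, 6, 353-366

[16] Rudzis, P. (2026), "Spectral gap bounds for parallel tempering derived from the partition function", *preprint*, arXiv:2612.04551
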